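# Broadcast Channels with Heterogeneous Arrival and Decoding Deadlines: The Exact Sum Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two messages for different receivers have overlapping transmission windows, joint coding can outperform time sharing. We determine by how much. We consider a Gaussian broadcast channel in which each receiver observes only its own window. The overlap and the two private phases have lengths proportional to the blocklength, and each has its own power constraint. For per-user error probabilities that vanish subexponentially, we find the second-order term of the largest sum rate. With equal noise levels in the overlap and equal error targets, the sum dispersion is
$$v+2\sqrt{\frac{v\,v_1v_2}{v_1+v_2}},$$
where $v_1,v_2$ are the dispersion contributions of the private phases and $v$ is that of all three phases together. Time sharing is second-order optimal exactly when the capacity gap between the receivers in the overlap reaches an explicit threshold. The coding scheme uses cloud centers built from nested random lists. The converse shows that, near the sum capacity, the private information densities of the two messages cannot respond to the same noise direction.

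**Index Terms.** Broadcast channels, dispersion, moderate deviations, heterogeneous arrival and decoding deadlines.

## I. Introduction

In low-latency communication, a message may arrive before the deadline of its predecessor. Nikbakht, Egan, Gorce and Poor [1] modeled this situation by a two-receiver Gaussian broadcast channel with three phases. The first receiver listens alone, then both listen, and finally the second listens alone. They applied Marton's coding strategy [2] in the overlap and reported numerical gains over time sharing.

Their main comparison uses equal noise levels, for which time sharing already attains the sum capacity. Any gain must therefore come from the way the noise fluctuations of the overlap are divided between the receivers. This raises a question that, to our knowledge, has not been asked: *which divisions are possible, and which is best?* We answer it for the sum rate, in the regime of subexponentially vanishing error probabilities.

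### A. Related Work

*1) Finite blocklength regime:* The point-to-point dispersion [3] also governs moderate deviations [4], [5]. We work in that regime, and our converse starts from the change-of-measure method used there.

*2) Heterogeneous arrival times and deadlines:* Achievability bounds for staggered arrivals appear in [1], [6], and for a common arrival time with unequal deadlines in [7], [8]. The sum-rate converses in [8], [9] let the receivers cooperate. This is not tight in our setting.

*3) Broadcast channels in the finite blocklength regime:* Tuninetti et al. [9] analyzed superposition coding with rate splitting. Tan [10] recently found the exact second-order region on the curved capacity boundary, for identical windows, fixed distinct signal-to-noise ratios (SNRs), and a fixed joint error probability. His result covers neither staggered windows nor equal or merging SNRs. Like [10], [11], we use the Gaussian Poincaré inequality.

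### B. Main Contributions

Under the assumptions of Section II, we prove the following.

- We determine the second-order sum rate for all noise levels, including SNR gaps that shrink with the blocklength (Theorem 1). The converse holds even if both messages are known from the start.
- We give a closed form for equal noise levels in the overlap and equal error targets (Theorem 2), and the exact threshold for the optimality of time sharing (Proposition 1).
- We show that a multi-letter auxiliary variable can split off any fraction of the fluctuation of the Gaussian information density (Lemma 1).
- We prove a nonpositive-correlation inequality for all codes that approach the sum capacity (Lemma 4). It is the main step of the converse.

### C. Organization

Sections II and III give the model and the coding scheme. Sections IV and V state and discuss the results, and Section VI concludes. Proofs are in the appendices.

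### D. Notation

Logarithms are natural. We write $C(x)=\frac12\log(1+x)$ and $V(x)=\frac{x(2+x)}{2(1+x)^2}$. The standard Gaussian density in any dimension is $\varphi$, and $\mathbb Q$ is the Gaussian tail function. The Euclidean norm is $|\cdot|$, and $a\ll b$ means $a/b\to0$. The symbols $o_P$ and $O_P$ denote orders in probability. When $i\in\{1,2\}$, $j$ denotes the other index.

## II. Problem Setup

The messages $m_1,m_2$ are independent and uniform on sets of sizes $M_1,M_2$. The arrival times and deadlines divide $n$ channel uses into phases $p\in\{1,c,2\}$ of lengths $n_p$, where $c$ is the overlap. The inputs are $X_1(m_1)$, $X_c(m_1,m_2)$ and $X_2(m_2)$, and every codeword satisfies $|X_p|^2\le n_p\Omega_p$. This is the model of [1] with its power-sharing parameters fixed.

Receiver $i$ (Rx $i$) observes
$$X_i+Z_i\qquad\text{and}\qquad X_c+\sigma_iZ_{c,i},$$
with independent standard Gaussian noise vectors. It must decode $m_i$ with average error probability at most $\epsilon_i$. The model is symmetric in the labels, so we take $\sigma_1=1\le\sigma_2$. Let $S^*$ be the largest achievable value of $\log(M_1M_2)$.

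The SNRs $\Omega_p>0$ are fixed, while $\sigma_2$ may depend on $n$. Let $\rho=\rho_n$ satisfy $\rho\to0$ and $n\rho^2\to\infty$. We assume
$$\frac{n_p}{n}\to\nu_p>0,\qquad \frac{2\log(1/\epsilon_i)}{n\rho^2}\to q_i^2,\qquad \frac{C(\Omega_c)-C(\Omega_c/\sigma_2^2)}{\rho V(\Omega_c)}\to k,\tag{1}$$
with $q_i\in(0,\infty)$ and $k\in[0,\infty]$. Equal noise levels give $k=0$, and fixed unequal ones give $k=\infty$. Put
$$N=\sum_p n_pC(\Omega_p),\quad v_p=\nu_pV(\Omega_p),\quad k_1=0,\quad k_2=k,\quad \gamma=n\rho^{3/2}.$$
Note that $n\rho^2+\log n\ll\gamma\ll n\rho$.

For finite $k$ we use a convenient form of the overlap channel of Rx 2. Let $B$ be a standard Brownian motion, and consider
$$Y=x+B(1)-\rho k'\int_0^1\frac{x-\Omega_cB(s)}{1+\Omega_c}\,ds.\tag{2}$$
This Gaussian channel has gain $1-\rho k'/(1+\Omega_c)$ and noise variance $1+\rho k'\Omega_c/(1+\Omega_c)+O(\rho^2)$. Its capacity is $C(\Omega_c)-\rho k'V(\Omega_c)+O(\rho^2)$. Thus, for some sequence $k'\to k$, Rx 2 obtains (2) by rescaling its output. We assume that it does so.

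On $\ell$ symbols, let $\mathcal L$ be the likelihood ratio of (2) with respect to the *reference channel* $Y=x+Z$. Direct calculation gives
$$\log\mathcal L=-\rho k'\bar T+O\big(\rho^2(\ell+|x|^2+|Z|^2)\big),\qquad \mathbb E\mathcal L^2=e^{O(\rho^2(\ell+|x|^2))},\tag{3}$$
where $\bar T=\big(\langle x,Z\rangle-\frac{\Omega_c}2(|Z|^2-\ell)\big)/(1+\Omega_c)$.

## III. Random Coding Scheme

Let $X\sim\mathcal N(0,\Omega I_\ell)$, let $W$ be an auxiliary variable, and let $Y=X+Z$ with $Z$ independent of $(X,W)$. Define
$$T=\log\frac{\varphi(Y-X)}{p(Y)},\qquad G=\log\frac{\varphi(Y-X)}{p(Y|W)}.$$

**Lemma 1.** For all $\Omega>0$, $\theta\in(0,1)$ and $\zeta>0$, there are $\ell$ and $W$ such that $\operatorname{Var}(G-\theta T)\le\zeta\operatorname{Var}T$.

*Proof:* See Appendix C.

A satellite superimposed on the cloud center $W$ thus experiences only the fraction $\theta$ of the channel fluctuation.

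### A. Encoding

Fix $\eta,\theta_1,\theta_2\in(0,1)$ and a small $\zeta$. Write $\eta_1=\eta$ and $\eta_2=1-\eta$. Divide the overlap into two slots. Slot $i$ has $\eta_in_c-O(1)$ symbols and consists of independent blocks from Lemma 1 with parameter $\theta_i$.

Let $G_i$ be the sum of $G$ over slot $i$, and $T_c$ the sum of $T$ over both slots. Let $T_i$ be the information density of phase $i$ under i.i.d. $\mathcal N(0,\Omega_i)$ inputs. Split each message as $m_i=(m_i',m_i'')$, with sizes $M_i',M_i''$. Draw:

- a Gaussian phase-$i$ codeword for each $(m_i,l_i)$, with $l_i\in\{1,\dots,n\}$;
- a cloud center, consisting of the auxiliaries of both slots, for each $(m_1',m_2',l)$, with $l\in\{1,\dots,n\}$;
- a slot-$i$ satellite for each cloud center and each $m_i''$, from the conditional input law.

A phase-$i$ codeword is *good* if it meets its power constraint and the conditional mean of $T_i$ given it is within $K\sqrt n$ of $\mathbb ET_i$. A cloud center with its two satellites is good if the same holds for the overlap power and for $T_c,G_1,G_2$. This is a cost-constrained construction in the spirit of [12].

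For a large constant $K$, each is good with probability at least $1/4$, by the central limit theorem and Chebyshev's inequality. In each phase the encoder uses the first good index. If there is none, it sends zero and we count an error.

### B. Decoding

Rx $i$ outputs the unique $m_i$ for which some $(l_i,m_j',l)$ satisfies
$$T_i+G_i\ge\log M_i''+\gamma,\qquad T_i+T_c-G_j\ge\log(M_iM_j')+\gamma.\tag{4}$$
Here $T_c-G_j$ is the information density of the cloud center together with satellite $i$. It does not involve satellite $j$.

## IV. Main Results

For $\eta,\theta\in[0,1]$, define
$$\begin{aligned}f_i(\eta,\theta)={}&q_i\sqrt{v_i+\theta^2\eta_iv_c}+q_j\sqrt{v_j+\eta_jv_c+(1-\theta)^2\eta_iv_c}\\&+\big(k_i\theta\eta_i+k_j(1-\theta\eta_i)\big)v_c ,\end{aligned}\tag{5}$$
and $F_i(\eta)=\min_\theta f_i(\eta,\theta)$. Let $k_0=q_1/\sqrt{v_1+v_c}$ and
$$\Lambda(k)=\min_{\eta\in[0,1]}\max\{F_1(\eta),F_2(\eta)\},\qquad 0\le k\le k_0 .$$
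For $k>k_0$, set $\Lambda(k)=\Lambda(k_0)$.

**Theorem 1.** Under (1),
$$S^*=N-\big(\Lambda(k)+o(1)\big)\,n\rho .$$
The converse remains valid if all three inputs may depend on both messages.

*Proof:* See Appendix A.

Time sharing gives a fraction $\eta$ of the overlap to Rx 1 and codes the messages separately at the same powers. Its back-off coefficient is $f_1(\eta,1)$. This is concave in $\eta$, so its minimum is the smaller of the endpoint values
$$\Lambda_1=q_1\sqrt{v_1+v_c}+q_2\sqrt{v_2},\qquad \Lambda_2=q_1\sqrt{v_1}+q_2\sqrt{v_2+v_c}+kv_c .$$

**Proposition 1.** If $k\ge k_0$, then $\Lambda(k)=\Lambda_1\le\Lambda_2$. If $k<k_0$, then $\Lambda(k)<\min\{\Lambda_1,\Lambda_2\}$. In the latter case some $\eta^*\in(0,1)$ satisfies $F_1(\eta^*)=F_2(\eta^*)=\Lambda(k)$, and both minimizing values of $\theta$ lie in $(0,1)$.

*Proof:* See Appendix B.

**Theorem 2 (Equal noise levels).** Suppose $n_p/n\to\nu_p>0$, $\sigma_2=1$, and $\epsilon_1=\epsilon_2=\epsilon\to0$ with $\log(1/\epsilon)=o(n)$. Put $v=v_1+v_c+v_2$. Then
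$$S^*=N-(1+o(1))\sqrt{nV_\Sigma}\;\mathbb Q^{-1}(\epsilon),\qquad V_\Sigma=v+2\sqrt{\frac{v\,v_1v_2}{v_1+v_2}} .\tag{6}$$
The expansion also holds when $n\to\infty$ first and $\epsilon\to0$ afterwards. Hence $V_\Sigma$ is the dispersion in the sense of [3].

*Proof:* See Appendix B.

## V. Discussion on the Main Results and Related Works

### A. Broadcast Setting: Comparison of Bounds

Consider the setting of Theorem 2. Cooperating receivers would have dispersion $v$. If the two receivers could instead take shares $\theta$ and $1-\theta$ of the *same* overlap fluctuation, the best $\theta$ would give $(\sqrt{v_1}+\sqrt{v_2})^2+v_c$. The true value (6) is strictly larger than both.

Lemma 1 does produce proportional shares, but between a satellite and a cloud center, and the cloud center burdens both receivers. Lemma 4 rules out proportional shares for the two private parts. This is why the optimal scheme has two slots.

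For three phases of equal length and equal SNR $\Omega$, the values are:

| Bound or scheme | Sum dispersion divided by $V(\Omega)$ |
|---|---|
| Cooperative converse, as in [8], [9] | $1$ |
| Proportional shares (unattainable) | $5/3\approx1.667$ |
| **Optimum** | $1+2/\sqrt6\approx1.816$ |
| Best time sharing | $1+2\sqrt2/3\approx1.943$ |
| Equal time sharing, the baseline of [1] | $2$ |

### B. Time Sharing

By Proposition 1, time sharing is second-order optimal exactly when, asymptotically,
$$C(\Omega_c)-C(\Omega_c/\sigma_2^2)\ \ge\ \frac{V(\Omega_c)\,\mathbb Q^{-1}(\epsilon_1)}{\sqrt{n_1V(\Omega_1)+n_cV(\Omega_c)}} .$$
This threshold does not depend on the error target or the private phase of the weaker receiver.

### C. Point-to-Point Limits

As $v_1\to0$ or $v_2\to0$, one window contains the other, and (6) tends to the point-to-point value $v$. The extra term thus requires both the arrivals and the deadlines to be staggered. It is caused by the receivers' windows, since advance knowledge of $m_2$ at the encoder does not reduce it.

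## VI. Conclusions

We have determined the second-order sum rate of the Gaussian broadcast channel with overlapping windows, for subexponentially vanishing per-user error probabilities and per-phase power constraints. The results are asymptotic. The blocks in Lemma 1 are long, and we make no claim about short packets. The exact term at a fixed error probability and the full rate region remain open.

## Appendix A: Proof of Theorem 1

### A. Achievability

Let $k<k_0$, and take $\eta=\eta^*$ and the minimizers $\theta_1,\theta_2$ from Proposition 1.

In one block, $\mathbb Ee^{-G}\le1$ and $\mathbb Ee^{G-T}\le1$, so $G$ has exponential moments near zero. For small $\zeta$ we also have $0<\mathbb EG<\mathbb ET$. Indeed, equality would force $G=0$ or $G=T$, contradicting Lemma 1.

*1) Encoding failure:* This has probability at most $3(3/4)^n=o(\epsilon_i)$.

*2) False alarm:* Fix the transmitted indices $l_i,l$, and consider a wrong value of $m_i$. At most $nM_i''$ such candidates use the transmitted cloud center. Given that center and the outputs, each has $\mathbb Ee^{T_i+G_i}=1$. At most $n^2M_iM_j'$ candidates use another center. Given the outputs, each has $\mathbb Ee^{T_i+T_c-G_j}=1$.

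Apply Markov's inequality to (4), and take a further union bound over $l_i,l$. The false alarm probability is at most $2n^4e^{-\gamma}=o(\epsilon_i)$.

*3) Missed detection:* The transmitted words have the i.i.d. law conditioned on being good, which costs a factor of at most $16$. Their conditional means deviate by $O(\sqrt n)=o(n\rho)$. It therefore suffices to bound the statistics in (4), centered at their reference-channel means given the codewords, under the i.i.d. law.

Let $\bar g$ be such a centered statistic for one overlap block. By (3), under the channel of Rx $i$,
$$\mathbb Ee^{-\lambda\rho\bar g}=1+\rho^2\Big(\lambda k_i\,\mathbb E[\bar g\bar T]+\tfrac{\lambda^2}2\,\mathbb E\bar g^2\Big)+o(\rho^2),$$
where the moments on the right refer to the reference channel. In the private phase the same holds without the $k_i$ term.

Suppose the total variance is $n(s+o(1))$, and the total covariance with $\bar T$ is $n(c+o(1))$. Chernoff's bound with $\lambda=q_i/\sqrt s$ shows that the sum falls below $-n\rho(q_i\sqrt s+k_ic+\zeta)$ with probability $o(\epsilon_i)$.

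Centering $T$ gives $\bar T$, which has variance $V(\Omega_c)$ per symbol. Centering does not increase the variance of $G-\theta T$. Hence, up to terms that vanish with $\zeta$, the two tests need the back-off coefficients
$$b_i'=q_i\sqrt{v_i+\theta_i^2\eta_iv_c}+k_i\theta_i\eta_iv_c,$$
$$b_i''=q_i\sqrt{v_i+\eta_iv_c+(1-\theta_j)^2\eta_jv_c}+k_i(1-\theta_j\eta_j)v_c .$$

*4) Rates:* Fix $\zeta'>0$ and take $\zeta$ small enough. Put
$$A_i'=\mathbb E[T_i+G_i]-n\rho(b_i'+\zeta'),\qquad A_i''=\mathbb E[T_i+T_c-G_j]-n\rho(b_i''+\zeta').$$
Up to rounding, choose $\log M_i''=A_i'$ and $\log(M_1'M_2')=\min_i(A_i''-A_i')$. The latter is positive for large $n$, because $\mathbb E[T_c-G_1-G_2]$ is of order $n$.

Both ensemble error probabilities are then $o(\epsilon_i)$, so some code meets both targets. Since $b_i'+b_j''=f_i(\eta,\theta_i)=\Lambda(k)$,
$$\log(M_1M_2)=\min_i(A_i'+A_j'')-O(1)=N-n\rho\big(\Lambda(k)+2\zeta'\big)-O(1).$$

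If $k\ge k_0$, give the whole overlap to Rx 1, omit the cloud center, and use the statistics $T_1+T_c$ and $T_2$. The same estimates give the back-off $\Lambda_1$.

### B. Converse

It suffices to treat $k<k_0$. The other cases follow by improving the channel of Rx 2, because $\Lambda$ is continuous on $[0,k_0]$. We may assume $\log(M_1M_2)\ge N-O(n\rho)$. Appending one symbol to each phase, we may also assume $|X_p|^2=n_p\Omega_p$. This changes $N$ by $O(1)$.

Write $m=(m_1,m_2)$. Let $B_1,B_c,B_2$ be Brownian motions of dimensions $n_1,n_c,n_2$, independent of each other and of $m$. Put $B=B_c$, $Z=B(1)$, $x=X_c(m)$ and $Y=x+Z$.

The overlap output of each receiver is equal in law to $Y$ or to a degraded version of it. Fano's inequality therefore gives $I(m_i;Y)\ge\log M_i-n_iC(\Omega_i)-o(n)$. Consequently
$$I(m_1;m_2|Y)=I(m;Y)-I(m_1;Y)-I(m_2;Y)=o(n).\tag{7}$$

Let $p(\cdot)$ and $p(\cdot|m_j)$ be the densities of $Y$ induced by the code, and let $Q_p$ be the $\mathcal N(0,(1+\Omega_p)I)$ density. Define the following functions, which also depend on $m$:
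$$h_0(z)=\log\frac{\varphi(z)}{p(x+z)},\quad h_i(z)=\log\frac{\varphi(z)}{p(x+z|m_j)},\quad T_p(z)=\log\frac{\varphi(z)}{Q_p(X_p+z)} .$$
Each $h$ has the form
$$h(z)=-\log\operatorname{avg}_{x'}\exp\big(\langle x'-x,z\rangle-\tfrac12|x'-x|^2\big),\tag{8}$$
where $x'$ ranges over a subcode. So $h$ is concave, $|\nabla h|\le2\sqrt{n_c\Omega_c}$, and its Laplacian lies in $[-n_c\Omega_c,0]$.

Put
$$\tau_p(s)=\nabla T_p(B_p(s))=\frac{X_p-\Omega_pB_p(s)}{1+\Omega_p},\qquad\tau=\tau_c .$$
Time integrals are over $[0,1]$ unless indicated. We have $\int|\tau_p|^2=nv_p+o_P(n)$. For adapted $u$ with $\mathbb E\int|u|^2=O(n)$,
$$T_p\Big(B_p(1)-\rho\int u\Big)=n_pC(\Omega_p)-\rho\int\langle\tau_p,u\rangle+o_P(n\rho).\tag{9}$$
To see this, expand the quadratic $T_p$. We have $T_p(B_p(1))=n_pC(\Omega_p)+O_P(\sqrt n)$, the second-order term is $O_P(n\rho^2)$, and $\int\langle B_p(1)-B_p(s),u(s)\rangle ds$ has $L^2$ norm $O(\sqrt n)$.

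**Lemma 2.** Let $u_i,u_c$ be adapted, with $\mathbb E\int(|u_i|^2+|u_c|^2)=O(n)$. Suppose $\int(|u_i|^2+|u_c|^2)\le(q_i^2+o(1))n$ on an event $\mathcal A$. Put $z_i=B_i(1)-\rho\int u_i$ and $z=Z-\rho\int(k_i\tau+u_c)$. Then, on $\mathcal A$,
$$\log M_i\le T_i(z_i)+\min\{h_i(z),\,T_c(z)-h_j(z)\}+o_P(n\rho).$$

*Proof:* See Appendix D.

**Lemma 3.** There are adapted processes $e_1,e_2$ with $e_1+e_2=\tau$ and $\langle e_1,e_2\rangle\ge0$ that have the following property. For every random time $\varsigma\le1$, every random vector $U$ with $|U|=O_P(\sqrt n)$, and every constant $y\ge0$,
$$h_i\Big(Z-\rho U-\rho y\int_0^\varsigma e_i\Big)\ge h_i(Z-\rho U)-o_P(n\rho),\qquad i=1,2.$$

*Proof:* See Appendix E.

Take $\eta=\eta^*$. Choose $\omega_n\to0$ so that, with probability tending to one, all three integrals $\int|\tau_p|^2$ lie within a factor $1\pm\omega_n$ of $nv_p$. On this event, at least one $i$ satisfies
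$$\int\langle\tau,e_i\rangle\ge(1-\omega_n)\,n\eta_jv_c .$$
Passing to a subsequence, fix $i$ so that the intersection $\mathcal A$ of these two events has probability at least $1/3$.

Let $e$ equal $e_i$ until the running integral reaches this level, and zero afterwards. Since $|e|^2\le\langle\tau,e\rangle$, the following hold on $\mathcal A$, up to $o(n)$, for all constants $\alpha,\beta$:
$$\int\langle\tau,e\rangle=n\eta_jv_c,\qquad \int|\alpha(\tau-e)+\beta e|^2\le n(\alpha^2\eta_i+\beta^2\eta_j)v_c .\tag{10}$$

Let $\theta$ minimize $f_i(\eta,\cdot)$, and put
$$a=\frac{q_i}{\sqrt{v_i+\theta^2\eta_iv_c}},\qquad b=\frac{q_j}{\sqrt{v_j+\eta_jv_c+(1-\theta)^2\eta_iv_c}} .\tag{11}$$
Stationarity in $\theta$ says that $w:=k_i+a\theta=k_j+b(1-\theta)$.

Apply Lemma 2 to Rx $i$ with the drifts $a\tau_i$ and $a\theta(\tau-e)$. Apply it to Rx $j$ with the drifts $b\tau_j$ and $b(1-\theta)(\tau-e)+be$. By (10), both energy conditions hold on $\mathcal A$. The resulting overlap arguments are $Z-\rho U$ and $Z-\rho U'$, where
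$$U=\int\big[w(\tau-e)+k_ie\big],\qquad U'=\int\big[w(\tau-e)+(k_j+b)e\big]=U+(a+b)\theta\int e .$$

Keep the term $h_i$ for Rx $i$ and the term $T_c-h_i$ for Rx $j$, and add the two bounds. By Lemma 3, $h_i(Z-\rho U)-h_i(Z-\rho U')\le o_P(n\rho)$. Then (9) and (10) give, on $\mathcal A$,
$$\log(M_1M_2)\le N-n\rho\big[av_i+bv_j+w\eta_iv_c+(k_j+b)\eta_jv_c\big]+o_P(n\rho).$$
Substituting $w=\theta(k_i+a\theta)+(1-\theta)(k_j+b(1-\theta))$ shows that the bracket equals $f_i(\eta,\theta)=\Lambda(k)$. The left side is deterministic and $\mathbb P(\mathcal A)\ge1/3$, so the converse follows. No step restricted how the inputs depend on the messages. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

The function $f_i$ is convex in $\theta$. With $a,b$ as in (11),
$$\partial_\theta f_i=\eta_iv_c\big[a\theta-b(1-\theta)+k_i-k_j\big].$$
For $k<k_0$ the bracket is negative at $\theta=0$ and positive at $\theta=1$. So when $\eta_i>0$, the minimizer is interior and $F_i(\eta)<f_i(\eta,0)=\Lambda_j$. When $\eta_i=0$, we have $F_i=\Lambda_j$.

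Substitute $\lambda=\theta\eta_i\in[0,\eta_i]$. The radicands in (5) become
$$v_i+v_c\lambda^2/\eta_i\qquad\text{and}\qquad v_j+v_c(1-2\lambda+\lambda^2/\eta_i),$$
and the last term of (5) depends only on $\lambda$. Hence $F_i$ is nonincreasing in $\eta_i$. Replacing $\theta$ by $1-\theta$ shows that $F_1(1)=F_2(0)$.

Therefore $F_1-F_2$ is continuous and nonincreasing, positive at $0$ and negative at $1$. Any zero $\eta^*$ has the stated properties.

For $k=k_0$, the bracket for $i=2$ vanishes at $\theta=0$, so $F_2\equiv\Lambda_1$. Also $\Lambda_2=F_1(0)\ge F_1(1)=\Lambda_1$. Thus $\Lambda(k_0)=\Lambda_1\le\Lambda_2$. Increasing $k$ only increases $\Lambda_2$. This proves Proposition 1.

For Theorem 2, take $k=0$, $q_1=q_2=1$ and $\rho=\mathbb Q^{-1}(\epsilon)/\sqrt n$. The triangle inequality in the plane gives
$$F_i(\eta)^2=\Big(\sqrt{v_i}+\sqrt{v_j+\eta_jv_c}\Big)^2+\eta_iv_c=v+2\sqrt{v_i(v_j+\eta_jv_c)} .$$
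The two values agree at $\eta^*=v_1/(v_1+v_2)$, where they equal $V_\Sigma$.

If the iterated limit failed, a diagonal choice would give $\epsilon\to0$ and $n\to\infty$ with $\log(1/\epsilon)\le\sqrt n$ along which (6) fails. This is a contradiction. ∎

## Appendix C: Proof of Lemma 1

Call $(\theta,r)$ *attainable* if, for every $r'>r$, some $(\ell,W)$ has $\operatorname{Var}(G-\theta T)\le r'\operatorname{Var}T$. A constant $W$ shows that $(1,0)$ is attainable.

Let $\Xi$ be standard normal and $t>0$. Put
$$p=1-\mathbb Q(t),\qquad R=\mathbb E\big[((\Xi-t)^+)^2\big]\le2\,\mathbb Q(t)/t^2 .$$
We claim that if $(\theta,r)$ is attainable with $\theta\le1$ and $r<1$, then so is $(p\theta,\,r+4R)$.

Choose $(\ell,W)$ for some $r'\in(r,1)$. Then $\sigma^2:=\operatorname{Var}G\le4\operatorname{Var}T$. Take $b$ independent copies, with density sums $G_b$ and $T_b$. Form a list of
$$L=\big\lceil\exp(b\,\mathbb EG+t\sigma\sqrt b)\big\rceil$$
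input sequences. The true input occupies a uniformly random position, and the other entries are independent samples from its conditional law given $W^b$. Let $W'$ consist of $W^b$ and the list.

Given $W'$, the input is uniform on the list. Its density $G'$ therefore satisfies
$$e^{-G'}=\frac1L+e^{-G_b}H,\qquad H=\frac1L\sum_{\text{other entries }x'}\frac{\varphi(Y-x')}{p(Y|W^b)},\qquad \mathbb EH\le1 .$$
It follows that
$$-\log(1+H)\le G'-\min\{G_b,\log L\}\le(G'-G_b)^+ .$$
Moreover $\mathbb Ee^{G'-G_b}=\mathbb E[p(Y|W^b)/p(Y|W')]\le1$. So the middle term is bounded in $L^2$, uniformly in $b$.

Apply the central limit theorem, with convergence of second moments. It gives
$$\frac1b\operatorname{Var}(G'-p\theta T_b)\to\operatorname{Var}\big(\sigma\min\{\Xi,t\}-p\theta\,\Xi'\big),$$
where $(\sigma\Xi,\Xi')$ is Gaussian with the covariance of $(G,T)$.

The variable $\min\{\Xi,t\}-p\Xi$ is the residual of a linear regression on $\Xi$. It is uncorrelated with $\Xi$ and $\Xi'$, and its variance is at most $\operatorname{Var}(\min\{\Xi,t\}-\Xi)\le R$. The limit is therefore at most
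$$\sigma^2R+p^2\operatorname{Var}(G-\theta T)\le(4R+r')\operatorname{Var}T,$$
which proves the claim.

Given the target $\theta$, apply the claim $J$ times with $p=\theta^{1/J}$. Since $J\,\mathbb Q(t)\le\log(1/\theta)$, the accumulated residual is at most $8\log(1/\theta)/t^2$. It tends to zero as $J\to\infty$, because then $t\to\infty$. ∎

## Appendix D: Proof of Lemma 2

The two terms of the minimum are information-density versions of the usual broadcast outer bounds [13]. Use the reference channel in the overlap, and let $\mathcal D_{m_i}$ be the decoding sets of Rx $i$. Then
$$\mathbb E\big[\mathbf 1\{\hat m_i=m_i\}M_ie^{-T_i-h_i}\big]=\operatorname{avg}_{m_j}\sum_{m_i}\int_{\mathcal D_{m_i}}Q_i(y_i)\,p(y|m_j)\le1,$$
$$\mathbb E\big[\mathbf 1\{\hat m_i=m_i\}M_ie^{-T_i-T_c+h_j}\big]=\sum_{m_i}\int_{\mathcal D_{m_i}}Q_i(y_i)\,Q_c(y)\le1 .$$

Let $J=T_i+\min\{h_i,T_c-h_j\}$. The event $\{\hat m_i=m_i,\ J<\log M_i-\gamma\}$ thus has reference probability at most $2e^{-\gamma}$. By (3) and Cauchy–Schwarz, its probability under the actual channel is $o(\epsilon_i)$. So under the actual channel, represented by (2) when $i=2$, for large $n$,
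$$\mathbb P[J<\log M_i-\gamma]\le2\epsilon_i .$$

Fix $\zeta\in(0,1)$, and stop $u=(u_i,u_c)$ when its energy reaches $(1+\zeta)q_i^2n$. For large $n$ this does not affect $\mathcal A$. Replace $(B_i,B)$ by $(B_i,B)-(1-\zeta)\rho\int_0^\cdot u$.

By Girsanov's theorem, the shifted process is a Brownian motion independent of $m$ under a measure $\mathbb P'$ with
$$\log\frac{d\mathbb P}{d\mathbb P'}\le\tfrac12(1-\zeta)q_i^2n\rho^2+O_P(\rho\sqrt n).$$
The shifted version of the event $\{J<\log M_i-\gamma\}$ therefore has $\mathbb P$-probability at most
$$2\epsilon_i\exp\big(\tfrac12(1-\zeta/2)q_i^2n\rho^2\big)+o(1)\to0 .$$

On $\mathcal A$, the shifted arguments of $J$ differ from $(z_i,z)$ by at most $(q_i\zeta+o_P(1))\rho\sqrt n$. Between these points $J$ has Lipschitz constant $O_P(\sqrt n)$. Letting $\zeta\to0$ completes the proof. ∎

## Appendix E: Proof of Lemma 3

Let $\mathcal F_s$ be generated by $m$ and $(B(r))_{r\le s}$. Define the concave function
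$$H_i^s(z)=\mathbb E\big[h_i(z+B(1)-B(s))\,\big|\,m\big].$$

**Lemma 4.** Assume (7). Fix $s\in(0,1)$, and let $u_1,u_2$ be $\mathcal F_s$-measurable with $\mathbb E|u_i|^2=o(n)$. Then
$$\mathbb E\big\langle\nabla H_1^s(B(s)+u_1),\,\nabla H_2^s(B(s)+u_2)\big\rangle^+=o(n).$$

*Proof:* See Appendix F.

Put $\delta=\sqrt\rho$ and fix $\chi>0$. Let $e_1(s)$ be the Euclidean projection of $\tau(s)$ onto the closed convex set
$$\big\{e:\ H_1^s(B(s)-\delta e)\ge H_1^s(B(s))-\chi\delta n\big\},$$
and let $e_2=\tau-e_1$. The origin satisfies the constraint strictly. Hence $\langle e_1,e_2\rangle\ge0$ and $|e_i|\le|\tau|$, and the optimality condition reads
$$e_2=\lambda\nabla H_1^s(B(s)-\delta e_1),\qquad\lambda\ge0 .$$

If $\lambda>0$, the constraint is active, and concavity gives $\langle\nabla H_1^s(B(s)-\delta e_1),e_1\rangle\ge\chi n$. Thus $\lambda\le|\tau|^2/(\chi n)$, which is bounded in $L^2$. By concavity again,
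$$H_2^s(B(s))-H_2^s(B(s)-\delta e_2)\le\delta\lambda\big\langle\nabla H_2^s(B(s)-\delta e_2),\nabla H_1^s(B(s)-\delta e_1)\big\rangle .$$
The inner product is uniformly $O(n)$. So Lemma 4 and Cauchy–Schwarz show that the positive part of the right side has mean $o(\delta n)$.

Put $\ell_i(s)=[h_i(Z)-h_i(Z-\delta e_i(s))]^+$. Given $\mathcal F_s$, the Gaussian Poincaré inequality bounds the standard deviation of each of these two values of $h_i$ by $O(\sqrt n)=o(\delta n)$. Therefore
$$\mathbb E\ell_1(s)\le(\chi+o(1))\delta n,\qquad\mathbb E\ell_2(s)=o(\delta n).$$
Both are $O(\delta n)$ uniformly in $s$. Use dominated convergence, and then let $\chi\to0$ sufficiently slowly with $n$. This gives $\mathbb E\int\ell_i=o(\delta n)$ for both $i$.

Let $E=\int_0^\varsigma e_i$. Jensen's inequality in $s$ gives $h_i(Z-\delta E)\ge h_i(Z)-\int\ell_i$. For large $n$ we have $\rho y\le\delta$, so concavity and the Lipschitz bound give
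$$\begin{aligned}h_i(Z-\rho U-\rho yE)-h_i(Z-\rho U)&\ge\frac{\rho y}\delta\big[h_i(Z-\rho U-\delta E)-h_i(Z-\rho U)\big]\\&\ge-\frac{\rho y}\delta\Big[\int\ell_i+O_P(n\rho)\Big]=-o_P(n\rho).\qquad∎\end{aligned}$$

## Appendix F: Proof of Lemma 4

The idea is that gradients of the functions $h$ lie asymptotically on the sphere with diameter $[0,-Z]$. After a perturbation that makes them stable, the sum of a gradient of $h_1$ and a gradient of $h_2$ lies in the corresponding ball. This forces their inner product to be nonpositive. Perturbing a posterior to make it stable is an idea from Bayesian inference [14].

Put $\psi_i=\nabla h_i(Z+u_i)$ and $\bar\psi_i=\mathbb E[\psi_i|\mathcal F_s]=\nabla H_i^s(B(s)+u_i)$. Suppose that $\mathbb E\langle\bar\psi_1,\bar\psi_2\rangle^+\ge c\,n_c$ along a subsequence, for some $c>0$. Then the $\mathcal F_s$-event $\{\langle\bar\psi_1,\bar\psi_2\rangle>0\}$ has probability at least $c/(4\Omega_c)$.

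*From now on we condition on this event.* The increments of $B$ after time $s$ are unaffected. Write $(U,U')=\mathbb E\langle U,U'\rangle/n_c$ and $\|U\|^2=(U,U)$. Then
$$(\bar\psi_1,\bar\psi_2)\ge c,\qquad\|u_i\|\to0,\qquad\|Z\|\to1 .$$

For $r$ near $1$ and $i\in\{0,1,2\}$, define $h_{i,r}$ by dividing the exponent in (8) by $r$. This is the information density at noise variance $r$. Put
$$\Phi_{i,r}(w)=\mathbb Eh_{i,r}(B(r)+w)/n_c,\qquad\Phi_i=\Phi_{i,1}.$$
We use three elementary facts.

**(a)** If $w$ is $\mathcal F_r$-measurable and $\|w\|\le1$, then $|\Phi_{i,r}(w)-\Phi_i(w)|=O(1-r)$. This follows by bounding the change of the exponent in (8) and using the Laplacian bound.

**(b)** Let $s\le r_0<r$, and let $w$ be $\mathcal F_{r_0}$-measurable. By the chain rule, the law of $(m,B(r_0),B(r)+w)$ has relative entropy at most
$$O(1)+\frac{n_c\|w\|^2}{2(r-r_0)}$$
with respect to the *reference law*, in which $w=0$ and there is no conditioning.

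**(c)** Let $g_n$ be monotone and uniformly bounded on $[\alpha,\beta]$, where $\alpha\ll\beta$. Then there are $\alpha\ll\alpha'\ll\beta'\ll\beta$ with $g_n(\beta')-g_n(\alpha')\to0$. To see this, divide $[\log\alpha,\log\beta]$ into $\lfloor\sqrt{\log(\beta/\alpha)}\rfloor$ equal pieces and choose the inner piece with the smallest increment.

### A. Gradients Lie on a Sphere

In the setting of (b), let $\vartheta=r-r_0$. Suppose $r\to1$, $n\vartheta\to\infty$ and $\|w\|=o(\vartheta)$. We claim that $\xi=\nabla h_{i,r}(B(r)+w)$ satisfies
$$\|\xi\|^2+(\xi,Z)\to0 .\tag{12}$$

Put $\tilde z=B(r)+w$. Draw $X'$ from the posterior on the subcode in (8), given the output $x+\tilde z$ at noise variance $r$. Let $A=x-X'$, so that $r\xi=\mathbb E[A|m,\tilde z]$. Put
$$\beta=\tilde z-B(r_0)-(\vartheta/r)\tilde z .$$

Under the reference law, $\tilde z$ and $\tilde z+A$ are both $\mathcal N(0,rI)$. Also $\beta$ is a Brownian bridge value: it is centered Gaussian with variance at most $\vartheta$ per coordinate, and independent of $(m,\tilde z,X')$. By (b), the actual law is within relative entropy $o(n\vartheta)$ of the reference law.

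A law within relative entropy $\Delta$ of $\mathcal N(0,\sigma^2I_{n_c})$ has squared mean at most $2\sigma^2\Delta$. If $\Delta=o(n)$, its second moment is $n_c\sigma^2(1+o(1))$. Applying the first fact to $\beta$ conditionally on $(m,\tilde z,X')$, and the second to $\tilde z$ and $\tilde z+A$, we obtain
$$(A,\beta)=o(\vartheta),\qquad\|\tilde z+A\|^2-\|\tilde z\|^2\to0 .\tag{13}$$

Let $\Gamma=\mathbb E\operatorname{tr}\operatorname{Cov}(A|m,\tilde z)/n_c$. Gaussian integration by parts gives $(A,B(r)-B(r_0))=-\vartheta\Gamma/r$. The first relation in (13) thus yields $\Gamma=-(A,\tilde z)+o(1)$. The second reads $2(A,\tilde z)+r^2\|\xi\|^2+\Gamma\to0$. Together they give $r^2\|\xi\|^2+r(\xi,\tilde z)\to0$, which implies (12).

### B. Selecting a Stable Gradient

Fix $i\in\{1,2\}$, an $\mathcal F_s$-measurable $W$ with $|W|=O(\sqrt n)$ uniformly, and scales with $1/n_c+\|u_i\|\le\alpha\ll\beta\ll1$. We construct scales $\alpha\ll t\ll t'\ll\beta$ and a gradient $\xi=\nabla h_{i,r}(B(r)-\delta W)$, with $r\in[1-2t,1-t]$ and $\delta\to0$, that satisfies (12) and
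$$(\xi,W)\ge(\psi_i,W)-o(1),\tag{14}$$
$$\Phi_i(w)\le\Phi_i(0)+(\xi,w)+O(t),\tag{15}$$
$$\big\|\xi-\mathbb E[\xi|\mathcal F_{1-t'}]\big\|\to0 .\tag{16}$$
Here (15) holds for all $\mathcal F_{1-2t}$-measurable $w$ with $\|w\|\le1$.

*1) Choice of $\delta$:* The function $\phi(a)=\Phi_i(-aW)$ is concave with bounded derivative. Apply (c) to $\phi'$, let $\delta$ be the geometric mean of the two resulting scales, and put $\mu=-\phi'(\delta)$. Then, for some $\omega$ with $\alpha+\delta^2\le\omega\ll\delta$,
$$|\phi(a)-\phi(0)+\mu a|\le\omega,\qquad0\le a\le2\delta .\tag{17}$$

*2) Choice of $t,t',r$:* For $r>s$, let $\tilde Y_r=x+B(r)-\delta W$. Let $\pi_r$ be the gradient of its log-density given $m_j$, evaluated at $\tilde Y_r$. Since $\tilde Y_r$ evolves by adding independent Gaussian noise,
$$\|\pi_r\|^2\le\frac1{r-s},\qquad\pi_{r'}=\mathbb E[\pi_r|m_j,\tilde Y_{r'}]\quad(r<r').$$
In particular $\|\pi_r-\pi_{r'}\|^2=\|\pi_r\|^2-\|\pi_{r'}\|^2$. By (c), there are $\omega\ll t\ll t'\ll\delta$ such that $\|\pi_r-\pi_{1-t'}\|\to0$ uniformly for $r\in[1-t',1-t]$.

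Let $p_r(\cdot|m_j)$ be the reference density of $x+B(r)$. We use the relative de Bruijn identity [15]: if densities $\tilde p_r,p_r$ both evolve by adding Gaussian noise, then
$$\frac d{dr}D(\tilde p_r\|p_r)=-\tfrac12\,\mathbb E_{\tilde p_r}\big|\nabla\log\tilde p_r-\nabla\log p_r\big|^2 .$$
Together with (b), it gives
$$\int_{1-2t}^{1-t}\big\|\pi_r-\nabla\log p_r(\tilde Y_r|m_j)\big\|^2dr=O(1/n+\delta^2)=o(t).$$
Choose $r$ in this interval at which the integrand is $o(1)$.

*3) Verification:* We have $\xi=-(B(r)-\delta W)/r-\nabla\log p_r(\tilde Y_r|m_j)$. So $\xi$ is within $o(1)$ of the $\mathcal F_{1-t'}$-measurable vector $-B(1-t')-\pi_{1-t'}$. This proves (16). Subsection A with $r_0=s$ gives (12).

By (a) and (17), the concave function $a\mapsto\Phi_{i,r}(-aW)$ is within $O(t)$ of $\phi(0)-\mu a$ on $[0,2\delta]$. Its derivative at $\delta$ is $-(\xi,W)$. Hence $\delta(\xi,W)=\delta\mu+O(t)$. Concavity now gives
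$$\Phi_{i,r}(w)\le\Phi_{i,r}(-\delta W)+(\xi,w+\delta W)=\Phi_i(0)+(\xi,w)+O(t),$$
and (a) turns this into (15).

Finally, the tangent inequality at $u_i$ gives $\phi(\delta)\le\phi(0)-\delta(\psi_i,W)+O(\alpha)$. By (17), $(\psi_i,W)\le\mu+o(1)$, which proves (14).

### C. Reduction to Stable Gradients

Put $\alpha=(1+I(m_1;m_2|Y))/n_c+\|u_1\|+\|u_2\|$, which tends to zero by (7). Apply Subsection B twice:

- with $i=1$, $W=\bar\psi_2$ and the scales $(\alpha,\sqrt\alpha)$, obtaining $\xi_1,t_1,t_1'$;
- with $i=2$, $W=\mathbb E[\xi_1|\mathcal F_s]$ and the scales $(t_1,t_1')$, obtaining $\xi_2,t_2,t_2'$.

Put $\vartheta=t_2'$ and $\bar\xi_i=\mathbb E[\xi_i|\mathcal F_{1-\vartheta}]$. Since $\vartheta\le t_1'$, (16) gives $\|\xi_i-\bar\xi_i\|\to0$ for both $i$. Using (14) twice,
$$\big(\mathbb E[\xi_1|\mathcal F_s],\,\mathbb E[\xi_2|\mathcal F_s]\big)\ge c-o(1).$$

For $r\in[s,1-\vartheta]$, the martingale $\mathbb E[\xi_i|\mathcal F_r]$ is the gradient of a smoothed concave function, evaluated at $B(r)$ plus an $\mathcal F_s$-measurable shift. By Itô's formula, the covariation rate of the two martingales is the trace of a product of two negative semidefinite Hessians. It is therefore nonnegative, as in Hu's correlation inequality for convex functions [16]. Hence
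$$(\xi_1,\xi_2)=(\bar\xi_1,\bar\xi_2)+o(1)\ge c-o(1).\tag{18}$$

### D. The Contradiction

Under the reference law, $h_1(Z)+h_2(Z)-h_0(Z)$ has mean $I(m_1;m_2|Y)$, and $\mathbb Ee^{h_0-h_1-h_2}=1$. So its negative part has mean at most one, and after conditioning,
$$\Phi_1(0)+\Phi_2(0)-\Phi_0(0)\le O(\alpha).$$
The same exponential identity, (b), and the Donsker–Varadhan inequality give, for $\mathcal F_{1-\vartheta}$-measurable $w$,
$$\Phi_0(w)\le\Phi_1(w)+\Phi_2(w)+O\big(1/n+\|w\|^2/\vartheta\big).$$

Choose a new scale $\delta$ with $t_2\ll\delta\ll\vartheta$. Take $w=\delta W'$, where
$$W'=-\big(\bar\xi_1+\bar\xi_2+\tfrac12B(1-\vartheta)\big).$$
The last two inequalities and (15) give
$$\Phi_0(\delta W')-\Phi_0(0)\le\delta(\xi_1+\xi_2,W')+o(\delta).$$

By concavity, the left side is at least $\delta(\xi_0,W')$, where $\xi_0=\nabla h_0(Z+\delta W')$. Subsection A applies to $\xi_0$ with $r=1$ and $r_0=1-\vartheta$, and gives $\|\xi_0+Z/2\|\to1/2$. Therefore
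$$-\tfrac12\|W'\|-o(1)\le(\xi_0+Z/2,\,W')\le(\xi_1+\xi_2+Z/2,\,W')+o(1)=-\|W'\|^2+o(1).$$
Thus $\|W'\|\le\frac12+o(1)$. On the other hand, (12) for $\xi_1$ and $\xi_2$ gives
$$\|W'\|^2=\|\xi_1+\xi_2+Z/2\|^2+o(1)=\tfrac14+2(\xi_1,\xi_2)+o(1).$$
So $(\xi_1,\xi_2)\le o(1)$, which contradicts (18). ∎

## References

[1] H. Nikbakht, M. Egan, J.-M. Gorce, and H. V. Poor, "Broadcast channels with heterogeneous arrival and decoding deadlines: Second-order achievability," arXiv:2308.14228, 2023.

[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[4] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[5] Y. Polyanskiy and S. Verdú, "Channel dispersion and moderate deviations limits for memoryless channels," in *Proc. Allerton Conf.*, 2010.

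[6] H. Nikbakht, M. Egan, and J.-M. Gorce, "Dirty paper coding for consecutive messages with heterogeneous decoding deadlines in the finite blocklength regime," in *Proc. IEEE ISIT*, 2022.

[7] P.-H. Lin, S.-C. Lin, P.-W. Chen, M. Mross, and E. A. Jorswieck, "Gaussian broadcast channels under heterogeneous blocklength constraints," arXiv:2109.07767, 2021.

[8] M. Mross, P.-H. Lin, and E. A. Jorswieck, "New inner and outer bounds for Gaussian broadcast channels with heterogeneous blocklength constraints," arXiv:2202.02110, 2022.

[9] D. Tuninetti, P. Sheldon, B. Smida, and N. Devroye, "On second order rate regions for the static scalar Gaussian broadcast channel," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 7, 2023.

[10] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583, 2026.

[11] S. L. Fong and V. Y. F. Tan, "A proof of the strong converse theorem for Gaussian broadcast channels via the Gaussian Poincaré inequality," *IEEE Trans. Inf. Theory*, vol. 63, no. 12, 2017.

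[12] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Multiuser random coding techniques for mismatched decoding," arXiv:1311.6635, 2013.

[13] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[15] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[16] Y. Hu, "Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities," *J. Theoret. Probab.*, vol. 10, no. 4, 1997.
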